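# Multicast with Heterogeneous Blocklengths: The Scalar Gaussian Broadcast Channel Contains Index Coding up to a Constant Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** If all users of a single-antenna Gaussian broadcast channel (GBC) have the same blocklength, superposition coding achieves capacity whichever messages they request. We show that the problem becomes at least as hard as index coding when stronger users have strictly shorter blocklengths and a message may be requested by several users.

Take any index coding problem with $T$ receivers, and any such GBC with $L\ge 3T+4$ users whose signal-to-noise ratios (SNRs) are distinct and above 0 dB. We construct requests and a rate tuple that lies within $L$ bits of the capacity region if a prescribed index coding rate is achievable. Otherwise its distance from the region grows linearly as the SNRs in dB are scaled up. No user has side information.

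Consequently, with $6\cdot2^N-2$ users and suitable requests, a section of the generalized degrees of freedom (GDoF) region is a copy of the base of the almost entropic cone $\bar\Gamma_N^*$. GDoF membership is undecidable when the users and requests are part of the input. For one request pattern with 94 users, the GDoF region is not a polytope, and no log-semialgebraic formula gives the capacity region within a constant gap. With only two distinct blocklengths, in contrast, separate superposition codes on the two time intervals are within a constant gap for all requests. All results are first order in the blocklength and hold for every error probability below one.

## I. Introduction

Services that share a downlink seldom share a latency budget. Lin et al. [1] modelled this by a two-user GBC in which the stronger user must decode after fewer symbols. They showed that this user can still apply successive interference cancellation (SIC), by *early decoding* (ED) of the longer codeword. Sharper second-order bounds were given in [2], and different arrival times were added in [3]. For equal blocklengths, see [4]. These works refine a first-order problem that is well understood for two users [5], [6].

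A downlink usually serves many users, and some messages are addressed to groups. With equal blocklengths this causes no difficulty. The channel is degraded, so each message can be assigned to the weakest user that requests it, and Bergmans' theorem [7] gives the capacity region. It is natural to hope that superposition, SIC and ED give a similar solution for heterogeneous blocklengths, at least within a constant gap.

We show instead that this channel contains index coding [8], which is representative of general network coding [9], [10]. Hardness is known for wireline networks [11], [12], and a recent preprint [13] treats multi-hop Gaussian networks. In those models a hard instance is built by choosing a topology or the receivers' side information. Here there is one antenna and one hop, and each user's channel is described by two numbers. The main step is to force the encoder, through the requests alone, to supply prescribed side information.

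The contributions are the following.

- We embed any index coding problem in any GBC that has enough users and whose SNRs and blocklengths are in strictly opposite order. The error terms do not depend on the SNRs (Theorem 1).
- We realize the base of $\bar\Gamma_N^*$ as a section of a GDoF region (Theorem 2). With theorems of Yashfe and Matúš, this yields undecidability and rules out finite formulas of the usual Gaussian type (Corollaries 1 and 2).
- We show that two blocklengths, as in [1], cannot produce this behaviour. For any number of users and any requests, the capacity region is then within a constant gap of an explicit polytope (Proposition 1).

Several tools are borrowed. The digit model is from [14], and masking a codeword by a fresh message appears in [9], [10]. Conditioning on correct decoding follows [15]. Lemma 3 is an entropic form of the duality in [16], and the passage from entropy vectors to index coding adapts [10], [11]. The main new ingredients are the construction and the converse of Theorem 1.

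Section II gives the model and preliminaries. Section III states the main results, Section IV draws their consequences, and Section V concludes. Proofs are in the appendices.

*Notation:* Logarithms are to base 2, $[N]=\{1,\dots,N\}$ and $x^+=\max(x,0)$. For a vector $r$ we write $r(S)=\sum_{j\in S}r_j$, and for random variables $M_S=(M_j)_{j\in S}$. Distances between rate tuples, including Hausdorff distances, are in the $\ell_1$ norm. We put $\bar H=H/n$ and $\bar I=I/n$.

## II. System Model and Preliminaries

### A. System Model

A codeword $X^n$ satisfies $\|X^n\|_2^2\le n$. User $k\in[L]$ observes
$$Y_k=\sqrt{h_k}\,X^{n_k}+Z_k,\qquad Z_k\sim\mathcal N(0,\mathbf I_{n_k}),$$
where the noises are independent and $h_1\ge\dots\ge h_L>1$. The blocklengths are $n_k=\lfloor\theta_kn\rfloor$, with fixed $\theta_k\in(0,1]$ and $\max_k\theta_k=1$.

A *request pattern* is a finite list of messages, each with a nonempty set of users that request it. The messages $W=(W_\mu)$ are independent and uniform on sets of sizes $\mathsf M_\mu$. We write $W_{(k)}$ for those requested by user $k$. The encoder maps $W$ to $X^n$, and user $k$ estimates $W_{(k)}$ from $Y_k$ alone. As in [1], an error occurs if any user errs.

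Fix $\epsilon\in[0,1)$. A tuple $R$ is achievable if there are codes with $\frac1n\log\mathsf M_\mu\to R_\mu$ and error probability at most $\epsilon+o(1)$. The capacity region $\mathcal C_\epsilon$ is the closure of the set of achievable tuples.

**Definition 1.** The channel is a *staircase* if $h_1>\dots>h_L$ and $\theta_1<\dots<\theta_L$. A *staircase family* has fixed $\theta_1<\dots<\theta_L$ and $h_k=\rho^{\alpha_k}$, where $\rho>1$ and $\alpha_1>\dots>\alpha_L>0$. Its GDoF region is
$$\mathcal D_\epsilon=\Big\{d:\ \operatorname{dist}\big(\tfrac12\log\rho\cdot d,\ \mathcal C_\epsilon(\rho)\big)=o(\log\rho)\text{ as }\rho\to\infty\Big\}.$$

### B. Preliminaries

*1) Cells.* The distinct blocklengths cut time into blocks $i=1,2,\dots$ of relative lengths $\tau_i$. Put $h_{L+1}=1$ and
$$\lambda_j=\tfrac12\log\frac{h_j}{h_{j+1}},\qquad w_{ij}=\tau_i\lambda_j,\qquad w'_{ij}=\tau_i\big(\lambda_j-\tfrac12\big)^+ .$$
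We call $(i,j)$ the *cell* of block $i$ and level $j$, and $w_{ij}$ its size. User $k$ *sees* this cell if block $i$ ends by time $n_k$ and $j\ge k$. In a staircase, cell $(i,j)$ is seen exactly by users $i,\dots,j$, so we keep only the cells with $i\le j$.

The first two lemmas say that cells behave almost like bit pipes.

**Lemma 1.** Assign to each cell $(i,j)$ a function of $W$ of at most $nw'_{ij}$ bits. Then there are codes with which every user recovers the contents of all cells it sees, with vanishing error probability.

**Lemma 2.** Let $R$ be achievable. For each large $n$ there are a distribution on the message tuples $W$ of the code, not necessarily uniform, and functions $B_{ij}$ of $W$ with the following properties. Let $U_k$ collect the $B_{ij}$ of the cells seen by user $k$.

1. $\bar H(B_{\mathcal A})\le w(\mathcal A)+4+o(1)$ for every set $\mathcal A$ of cells whose levels are consecutive within each block.
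2. $\bar H(W_{(k)}\mid U_k)\le\frac12+o(1)$ for every $k$.
3. $\bar H(W_{\mathcal S}\mid W_{\mathcal S'})=R(\mathcal S)+o(1)$ for all disjoint sets $\mathcal S,\mathcal S'$ of messages.

*2) Index coding.* An instance has independent uniform messages $M=(M_1,\dots,M_J)$ and $T\ge1$ receivers. Receiver $t$ knows $M_{S_t}$, hears a common noiseless broadcast $f(M)$, and wants $M_{E_t}$.

For $r\in\mathbb R_{\ge0}^J$, let $\beta(r)$ be the least $c$ such that messages of $\nu r_j+o(\nu)$ bits can be served by a broadcast of at most $\nu c+o(\nu)$ bits, with vanishing error as $\nu\to\infty$. A diagonal argument shows that the minimum is attained. The function $\beta$ is positively homogeneous and nondecreasing. It is 1-Lipschitz in $\ell_1$, since extra bits can be sent uncoded.

**Lemma 3.** Let $M_1,\dots,M_J,\Theta$ have any joint distribution on finite alphabets, and let $2^{r_j}$ be the alphabet size of $M_j$. Then
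$$\beta(r)\le\sum_jr_j-H(M\mid\Theta)+\sum_{t=1}^TH(M_{E_t}\mid M_{S_t},\Theta).$$

The three lemmas are proved in Appendix I.

*3) Entropy vectors.* The set $\bar\Gamma_N^*$ is the closure of the set of vectors $(H(V_i:i\in A))_{\emptyset\ne A\subseteq[N]}$ of finitely valued random variables $V_1,\dots,V_N$. It is a convex cone [17], generated by its *base*
$$\mathcal B_N=\{g\in\bar\Gamma_N^*:\ g([N])=1\}.$$
We use three known results.

- *Chan and Yeung [18].* For $g\in\bar\Gamma_N^*$ and $\eta>0$, there are a finite group $G$, subgroups $G_1,\dots,G_N$ and a number $\sigma>0$ with $|\sigma^{-1}\log[G:G_A]-g(A)|\le\eta$ for all $A$. Here $G_A=\bigcap_{i\in A}G_i$.
- *Matúš [19].* The cone $\bar\Gamma_4^*$ is not polyhedral.
- *Yashfe [20, Thm. 1].* No algorithm decides, given $N$ and an integer vector $v$, whether $v\in\bar\Gamma_N^*$.

## III. Main Results

### A. Index Coding Inside a Staircase

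Fix an index coding instance and a staircase with $L\ge3T+4$ users. The request pattern has three kinds of messages:

- *data* $M=(M_1,\dots,M_J)$;
- two *keys* $K=(K_1,K_2)$;
- one *filler* $D_{ij}$ for each cell $(i,j)$, requested by users $i,\dots,j$.

The data and keys are requested as follows, for $t\in[T]$. Users not listed request only fillers.

| User | $1$ | $2$ | $3t$ | $3t+1$ | $3t+2$ | $L-1$ | $L$ |
|---|---|---|---|---|---|---|---|
| Requests | $M$ | $M,K$ | $K_1$ | $M_{E_t}$ | $M_{S_t}$ | $M,K$ | $K$ |

Let $r\ge0$ satisfy $\sum_jr_j=1$, let $c\in[0,1]$, and put $m=\min_{i\le j}w_{ij}$. In cell $(i,j)$ we reserve an amount $ma_{ij}$, where $a_{ij}=0$ except in the following cells.

| Cell | $a_{ij}$ | Intended content |
|---|---|---|
| $(1,2)$ | $1$ | $M$ |
| $(2,L-1)$ | $1$ | an encoding of $M$, masked by $K$ |
| $(3t,3t+1)$ | $c$ | $K_1$ |
| $(3t+1,3t+2)$ | $r(S_t)$ | $M_{S_t}$ |
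| $(L-1,L)$ | $1$ | $K$ |

The *nominal tuple* $R^\circ(r,c)$ assigns the rates
$$M_j:\ mr_j,\qquad K_1:\ mc,\qquad K_2:\ m(1-c),\qquad D_{ij}:\ w_{ij}-ma_{ij}. \tag{1}$$

**Theorem 1.** Consider any index coding instance with $T$ receivers, any staircase with $L\ge3T+4$ users, and the request pattern above. Let $\Delta=\operatorname{dist}(R^\circ(r,c),\mathcal C_\epsilon)$, where $\epsilon\in[0,1)$. If $\beta(r)\le c$, then $\Delta\le L$. In all cases,
$$\Delta\ \ge\ \frac{m\,(\beta(r)-c)}{16L}-5. \tag{2}$$

The proof is in Appendix II.

*Remark 1.* User $3t+1$ plays the role of index receiver $t$. Its two neighbours request $K_1$ and $M_{S_t}$, which uses up the two reserved cells it shares with them. This works only if the long cell $(2,L-1)$ is useless to both neighbours. Users $1,2,L-1,L$ ensure that it is. They form a butterfly network, which forces the long cell to be nearly independent of $M$ alone and of $K$ alone. Revealing $K_1$ then exposes the same information about $M$ to every user $3t+1$, and this information is the index codeword.

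*Remark 2.* Suppose $\Delta$ could be computed at finite SNRs to within a known error that does not depend on the SNRs. Choosing widely spaced SNRs, so that $m$ is large, we could then compute $\beta(r)$ to any accuracy.

### B. The Entropy Cone as a Section of the GDoF Region

**Theorem 2.** Let $N\ge1$, and take any staircase family with $L\ge6\cdot2^N-2$ users. There are an explicit request pattern and an injective affine map $g\mapsto d(g)$, defined on the hyperplane $g([N])=1$, such that for every $\epsilon\in[0,1)$,
$$d(g)\in\mathcal D_\epsilon\iff g\in\bar\Gamma_N^*.$$
If $g\in\bar\Gamma_N^*$, then $\frac12\log\rho\cdot d(g)$ is within $L$ bits of $\mathcal C_\epsilon(\rho)$ for every $\rho>1$. Otherwise its distance from $\mathcal C_\epsilon(\rho)$ grows linearly in $\log\rho$. The map has rational coefficients if the $\alpha_k$ and $\theta_k$ are rational.

The proof is in Appendix III. Thus knowing these GDoF regions would determine all linear information inequalities.

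### C. Two Blocklengths

The *routing region* $\mathcal P$ consists of the rate tuples obtained as follows. Split each message into parts. Copy each part into a set of cells, so that every user requesting the message sees at least one copy. Require the total rate in each cell $(i,j)$ to be at most $w_{ij}$.

The set $\mathcal P$ is a polytope. Through Lemma 1, routing uses a separate superposition code with SIC in each block. It needs neither ED nor algebraic combinations of messages.

**Proposition 1.** Suppose the $\theta_k$ take exactly two values. For all $h_1\ge\dots\ge h_L>1$, every request pattern and every $\epsilon\in[0,1)$, the Hausdorff distance between $\mathcal C_\epsilon$ and $\mathcal P$ is at most $L^2+8L$.

The proof is in Appendix IV.

## IV. Consequences

**Corollary 1.** Fix $\epsilon\in[0,1)$, and let $\alpha_k=L+1-k$ and $\theta_k=k/L$. No algorithm decides, given $L$, a request pattern and a rational tuple $d$, whether $d\in\mathcal D_\epsilon$.

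Call a family of regions $\mathcal R(\rho)$ *log-semialgebraic* if the set
$$\Sigma=\big\{\big(\rho,(2^{R_\mu})_\mu\big):\ \rho>1,\ R\in\mathcal R(\rho)\big\}$$
is semialgebraic.

The usual Gaussian bounds have this form when the $\alpha_k$ and $\theta_k$ are rational. They impose finitely many linear inequalities with rational coefficients on rates, auxiliary rates and mutual informations of finitely many jointly Gaussian variables. They then take unions or intersections over power allocations and covariance matrices. Exponentiating and applying the Tarski–Seidenberg theorem gives a semialgebraic $\Sigma$.

**Corollary 2.** Take any staircase family with 94 users, the request pattern of Theorem 2 for $N=4$, and any $\epsilon\in[0,1)$. Then $\mathcal D_\epsilon$ is not a finite union of polytopes. For every log-semialgebraic family, neither $\mathcal R(\rho)$ nor its convex hull is within Hausdorff distance $o(\log\rho)$ of $\mathcal C_\epsilon(\rho)$.

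Both corollaries are proved in Appendix III.

*Remark 3.* Theorem 2 also transfers newer results on the cone, which we do not use elsewhere. The preprint [23] reports that $\bar\Gamma_4^*$ is not semialgebraic, so the same would hold for the 94-user GDoF region. The preprint [24] reports that one fixed cone defines the positive integers over the real field. Suppose this holds for $\bar\Gamma_N^*$. The real exponential field is o-minimal [22], so no family definable in it is then within $o(\log\rho)$ of the corresponding capacity region. This would exclude all formulas made of arithmetic, exponentials, logarithms and finitely many real optimizations.

## V. Conclusion

With multicast requests and enough users, a scalar GBC whose stronger users have shorter blocklengths contains any given index coding problem up to a constant gap. Its GDoF region can have the base of the entropy cone as a section. With two blocklengths, routing over superposition layers is always within a constant gap of capacity.

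Two questions remain open. The first is the smallest number of blocklengths at which the GDoF region can fail to be a polytope. The second is whether the exact capacity region at a given finite SNR is computable. Corollary 1 concerns high-SNR behaviour and does not settle this.

## Appendix I: Proofs of Lemmas 1–3

*Proof of Lemma 1.* In each block, superimpose $L$ independent Gaussian codebooks. Layer $j$ has power $1/h_{j+1}-1/h_j$ and carries the cell of level $j$. The total power is $1-1/h_1<1$.

User $k$ decodes layers $L,L-1,\dots,k$ by SIC. For layer $j\ge k$, the remaining interference and the noise, referred to the input, each have power at most $1/h_j$. The layer therefore supports every rate below
$$\tfrac12\log\frac{1+h_j/h_{j+1}}2.$$
This exceeds $(\lambda_j-\frac12)^+$ if $\lambda_j>0$. If $\lambda_j=0$, the cell is empty.

If the power constraint is violated, send zero and count an error. Averaged over the codebooks, the error probability vanishes uniformly in the cell contents. Dependence among the contents is therefore harmless. ∎

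*Proof of Lemma 2.* Let $\mathcal E$ be the event that all users decode correctly, and put $\ell=-\log\Pr(\mathcal E)=O(1)$. From now on, use the law of the messages and noises conditioned on $\mathcal E$. Its relative entropy with respect to the original law is $\ell$. By data processing and the chain rule,
$$\sum_\mu\log\mathsf M_\mu-H(W)\le\ell,\qquad \kappa_k:=\mathrm{KL}\big(P_{Z_k|W}\,\|\,\mathcal N(0,\mathbf I)\mid P_W\big)\le\ell. \tag{3}$$
Hence
$$\sum_{\mu\in\mathcal S}\log\mathsf M_\mu\ \ge\ H(W_{\mathcal S}\mid W_{\mathcal S'})\ \ge\ H(W)-H(W_{\mathcal S^c})\ \ge\ \sum_{\mu\in\mathcal S}\log\mathsf M_\mu-\ell,$$
which is property 3.

Put $b_j=\lceil\frac12\log h_j\rceil$, so that $b_{L+1}=0$. Write each input symbol as its integer part plus a binary fraction. Let $B_{ij}$ consist of the fractional digits $b_{j+1}+1,\dots,b_j$ of all symbols in block $i$. For $j=L$, include the integer parts as well.

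Consecutive levels $j,\dots,j'$ hold at most $\lambda_j+\dots+\lambda_{j'}+1$ fractional digits per symbol. For the integer parts, note that $z\mapsto2^{-|z+1/2|-3/2}$ is a probability distribution on $\mathbb Z$, and that $|\lfloor x\rfloor+\frac12|\le|x|+\frac12$. Their joint entropy is thus at most $\mathbb E\sum_u(|X_u|+2)\le3n$. This gives property 1.

The variable $U_k$ confines each of the first $n_k$ symbols to an interval of length $2^{-b_k}$. Let $\hat X$ be the vector of midpoints, and let $v=\sqrt{h_k}(X^{n_k}-\hat X)$. Then $v$ is a function of $W$, and $\|v\|_2^2\le n/4$. Under the conditioned law, $W_{(k)}$ is a function of $Y_k$. Therefore
$$\begin{aligned}H(W_{(k)}\mid U_k)&\le I(W;Y_k\mid U_k)\\&\le \mathrm{KL}\big(P_{Y_k|W}\,\|\,\mathcal N(\sqrt{h_k}\hat X,\mathbf I)\mid P_W\big)\\&=\kappa_k+\log e\cdot\mathbb E\big[\langle v,Z_k\rangle+\tfrac12\|v\|_2^2\big].\end{aligned}$$
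The Donsker–Varadhan inequality, applied for each value of $W$, gives
$$\log e\cdot\mathbb E\langle v,Z_k\rangle\le\kappa_k+\tfrac12\log e\cdot\mathbb E\|v\|_2^2.$$
By (3), $H(W_{(k)}\mid U_k)\le2\ell+\frac n4\log e$. This proves property 2. ∎

*Proof of Lemma 3.* Identify each alphabet with a cyclic group. Let $\tilde M$ be uniform on their product and independent of $(M,\Theta)$. Put $V=(\tilde M-M,\Theta)$.

The difference $\tilde M-M$ is independent of $(M,\Theta)$. Given $V$, the variables $\tilde M_j$ and $M_j$ determine each other. Hence
$$I(\tilde M;V)=\sum_jr_j-H(M\mid\Theta),\qquad H(\tilde M_{E_t}\mid\tilde M_{S_t},V)=H(M_{E_t}\mid M_{S_t},\Theta).$$

Take $\nu$ independent copies of $\tilde M$ as the messages, and fix $\eta>0$. By the covering lemma [25, Ch. 3], there is a codebook of rate $I(\tilde M;V)+\eta$ that, with probability tending to one, contains a sequence $V^\nu$ jointly typical with $\tilde M^\nu$. Broadcast its index.

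For each $t$, also broadcast the position of $\tilde M^\nu_{E_t}$ among the sequences jointly typical with $(\tilde M^\nu_{S_t},V^\nu)$. This needs rate at most $H(\tilde M_{E_t}\mid\tilde M_{S_t},V)+\eta$. Every receiver can now decode. Let $\eta\to0$. ∎

## Appendix II: Proof of Theorem 1

### A. Achievability

Assume $\beta(r)\le c$. Put $m'=(m-\frac12)^+$, so that $m'\le w'_{ij}$ for all $i\le j$. Let $R'$ be the tuple (1) with $m',w'$ in place of $m,w$. Then
$$\|R'-R^\circ\|_1\le1+\sum_{i\le j}\frac{\tau_i+a_{ij}}2\le1+\frac L2+\frac{2T+3}2\le L.$$
It suffices to show that $R'\in\mathcal C_0$. If $m'=0$, only fillers remain and Lemma 1 applies.

Otherwise, let $\nu=\lfloor nm'\rfloor$. Take an index code $f$ with data of $\nu r_j+o(\nu)$ bits and a broadcast of at most $\nu c+o(\nu)$ bits. Put $A_2=\lceil2^{\nu(1-c)}\rceil$. Cut each fibre of $f$ into pieces of size $A_2$ and at most one smaller piece. The total number of pieces is $A_1=2^{\nu c+o(\nu)}$.

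Let $f_1(M)\in\mathbb Z_{A_1}$ be the piece containing $M$, and let $f_2(M)\in\mathbb Z_{A_2}$ be the position of $M$ in that piece. Then $f_1$ determines $f$, and $(f_1,f_2)$ is injective.

Let the keys range over $\mathbb Z_{A_1}$ and $\mathbb Z_{A_2}$. Place each filler in its own cell, and add the intended contents listed in Section III-A. In cell $(2,L-1)$, this content is
$$\big(K_1+f_1(M),\ K_2+f_2(M)\big).$$
Each cell holds $nw'_{ij}+o(n)$ bits. After all rates are scaled by a factor $1-\eta$, Lemma 1 delivers the cells.

Every user reads its fillers directly. The other requests are met as follows.

- Users $1$, $3t$, $3t+2$ and $L$ read them directly.
- User $2$ reads $M$ and obtains $K$ from the long cell.
- User $L-1$ reads $K$, obtains $(f_1(M),f_2(M))$, and hence $M$.
- User $3t+1$ reads $K_1$ and $M_{S_t}$, obtains $f(M)$, and applies the decoder of index receiver $t$.

Letting $\eta\to0$ gives $R'\in\mathcal C_0$.

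### B. Converse

Let $R$ be achievable, and put $\delta=\|R-R^\circ\|_1+5$. By Lemma 2, the following hold for large $n$.

- **(P1)** $\bar H(B_{\mathcal A})\le w(\mathcal A)+\delta$ whenever the levels of $\mathcal A$ are consecutive in each block.
- **(P2)** $\bar H(W_{(k)}\mid U_k)\le\delta$.
- **(P3)** The normalized entropy of a set of messages, given any disjoint set, is within $\delta$ of its nominal rate. Normalized conditional mutual informations among three disjoint sets of messages are at most $\delta$.

We identify a set of cells with its variables $B_{ij}$. Write $D$ for all fillers and $D_{(k)}$ for those of user $k$.

Since $H(U_k\mid W_{(k)})=H(U_k)+H(W_{(k)}\mid U_k)-H(W_{(k)})$, we have
$$\bar H(U_k\mid W_{(k)})\le w(U_k)-R^\circ(W_{(k)})+3\delta.$$
The two tables then give
$$\bar H(U_k\mid M,K,D_{(k)})\le3\delta,\qquad k\in\{2,L-1\}, \tag{4}$$
$$\bar H(U_{3t}\mid K_1,D_{(3t)})\le m+3\delta,\qquad \bar H(U_{3t+2}\mid M_{S_t},D_{(3t+2)})\le m+3\delta. \tag{5}$$

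Let $Q$ consist of the four cells with $i\le2$ and $j\ge L-1$. It is part of $U_k$ for all $2\le k\le L-1$. Its fillers $D_Q$ are exactly those common to $D_{(2)}$ and $D_{(L-1)}$.

*Step 1: $Q$ nearly depends only on $(M,K,D_Q)$.* For any random variables,
$$H(Q\mid C)\le H(Q\mid C,D')+H(Q\mid C,D'')+I(D';D''\mid C),$$
because $I(Q;D'\mid C)\le I(D'';D'\mid C)+H(Q\mid C,D'')$. Take $C=(M,K,D_Q)$, $D'=D_{(2)}\setminus D_Q$ and $D''=D_{(L-1)}\setminus D_Q$. By (4) and (P3),
$$\bar H(Q\mid M,K,D_Q)\le7\delta. \tag{6}$$

*Step 2: $Q$ keeps its entropy given $M$, and also given $K$.* We show that
$$\bar H(Q\mid M,D)\ge m-15\delta,\qquad \bar H(Q\mid K,D)\ge m-15\delta. \tag{7}$$

Let $Q'=(B_{2,L-1},B_{2,L})$, with fillers $D_{Q'}$, and let $Q''$ be the other cells of block 2. Users 1 and 2 together see exactly the disjoint sets $U_1,Q',Q''$. The messages requested by at least one of them have total nominal rate $w(U_1)+w(Q')+w(Q'')$. By (P2) and (P3),
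$$\bar H(U_1,Q',Q'')\ge w(U_1)+w(Q')+w(Q'')-3\delta.$$
Applying (P1) to $U_1$ and to $Q''$ gives $\bar H(Q'\mid U_1)\ge w(Q')-5\delta$.

The nominal rate of $D_{Q'}$ is $w(Q')-m$, and $(M,D_Q)$ is part of $(W_{(1)},D_{Q'})$. Hence
$$\begin{aligned}\bar H(Q\mid M,D_Q)&\ge\bar H(Q'\mid U_1,W_{(1)},D_{Q'})\\&\ge\bar H(Q'\mid U_1)-\bar H(W_{(1)}\mid U_1)-\bar H(D_{Q'})\\&\ge m-7\delta.\end{aligned}$$
For the remaining fillers $D^*=D\setminus D_Q$, (P3) and (6) give
$$\bar I(Q;D^*\mid M,D_Q)\le\bar I(K;D^*\mid M,D_Q)+\bar H(Q\mid M,K,D_Q)\le8\delta.$$
Subtracting proves the first inequality in (7).

For the second, repeat the argument with users $L,L-1$ in place of users $1,2$, and with $M$ and $K$ exchanged. Now $Q'=(B_{1,L-1},B_{2,L-1})$, and $Q''$ consists of the other cells of level $L-1$. The same rate identities hold, and (P1) applies to $U_L$ and $Q''$.

*Step 3: the neighbours hold little else.* Since $Q$ is part of $U_{3t}$ and of $U_{3t+2}$, (5) and (7) imply
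$$\bar H(U_{3t}\mid Q,K_1,D_{(3t)})\le18\delta,\qquad \bar H(U_{3t+2}\mid Q,M_{S_t},D_{(3t+2)})\le18\delta. \tag{8}$$

*Step 4: user $u=3t+1$ acts as an index receiver.* Every cell seen by $u$, except $(u,u)$, is also seen by $u-1$ or $u+1$. Put $D^-=D\setminus D_{uu}$ and $C=(Q,K_1,M_{S_t},D^-)$. The set $D^-$ contains $D_{(u-1)}$, $D_{(u+1)}$ and $D_Q$. By (P2), (8) and (P1),
$$\bar H(M_{E_t},D_{uu}\mid C)\le\delta+36\delta+\bar H(B_{uu})\le w_{uu}+38\delta.$$
By (P3) and (6),
$$\bar H(D_{uu}\mid C)\ge\bar H(D_{uu}\mid M,K,D^-)-\bar H(Q\mid M,K,D^-)\ge w_{uu}-8\delta.$$
Define $\Theta=(Q,K_1,D)$, which does not depend on $t$. Subtracting the last two bounds gives
$$\bar H(M_{E_t}\mid M_{S_t},\Theta)\le46\delta. \tag{9}$$

*Step 5: $\Theta$ reveals at most about $mc$ about $M$.* By (P3) and (7), $\bar H(M,Q\mid D)\ge2m-16\delta$. By (P3) and (5),
$$\bar H(Q,K_1\mid D)\le\bar H(K_1)+\bar H(U_3\mid K_1,D_{(3)})\le m(1+c)+4\delta.$$
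Hence
$$\bar H(M\mid\Theta)=\bar H(M,Q,K_1\mid D)-\bar H(Q,K_1\mid D)\ge m(1-c)-20\delta. \tag{10}$$

*Step 6: extracting an index code.* Let $nr'_j$ be the logarithm of the alphabet size of $M_j$. For large $n$, $\|r'-mr\|_1\le\delta$. Lemma 3, homogeneity, (9) and (10) give
$$m\beta(r)\le\beta(r')+\delta\le(m+\delta)-\big(m(1-c)-20\delta\big)+46T\delta+\delta.$$
Thus $m(\beta(r)-c)\le(46T+22)\delta\le16L\delta$. Taking the infimum over achievable $R$ proves (2). ∎

## Appendix III: Proofs of Theorem 2 and the Corollaries

*Proof of Theorem 2.* Put $s=2^N-1$. First assume that $g([N])=1$ and $0\le g(A)\le1$ for all $A$.

For each nonempty $A\subseteq[N]$, introduce a message $V_A$ of rate $g(A)$ and a message $V'_A$ of rate $1-g(A)$. Call the resulting rate vector $r(g)$. Its entries sum to $s$. Write $\mathbf V_A=(V_{\{i\}})_{i\in A}$. For each $A$ there are two index receivers:

- the first knows $V_A$ and wants $\mathbf V_A$;
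- the second knows $(\mathbf V_A,V'_A)$ and wants all messages.

Thus $T=2s$ and $3T+4=6\cdot2^N-2$. We claim that
$$\beta(r(g))\le s-1\iff g\in\bar\Gamma_N^*. \tag{11}$$

Suppose $\beta(r(g))\le s-1$, and let $F$ be the broadcast of a corresponding code. The entropy of all messages given $F$ is at least $\nu-o(\nu)$. Fano's inequality for the two receivers of $A$ gives
$$H(\mathbf V_A\mid F)\le\nu g(A)+o(\nu),\qquad \nu\le H(\mathbf V_A\mid F)+\nu(1-g(A))+o(\nu).$$
So $H(\mathbf V_A\mid F)/\nu\to g(A)$ for every $A$. A conditional entropy vector is a convex combination of entropy vectors. Since $\bar\Gamma_N^*$ is a closed convex cone, it contains $g$.

Conversely, let $g\in\bar\Gamma_N^*$, and take $G,G_i,\sigma$ from the Chan–Yeung theorem. Let $\omega$ be a uniformly chosen left coset of $G_{[N]}$. Let $V_A$ be the left coset of $G_A$ that contains $\omega$. Let $V'_A$ be the position of $\omega$ among the $[G_A:G_{[N]}]$ cosets inside $V_A$.

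Then $V_A$ and $\mathbf V_A$ determine each other, and so do $(V_A,V'_A)$ and $\omega$. Apply Lemma 3 with constant $\Theta$. All terms in the sum over receivers vanish, so the vector $r'$ of logarithms of the alphabet sizes satisfies
$$\beta(r')\le(s-1)\log[G:G_{[N]}].$$
Divide by $\sigma$ and let $\eta\to0$. Since $\beta$ is homogeneous and Lipschitz, (11) follows.

Now apply Theorem 1 with $r=r(g)/s$ and $c=1-1/s$. In a staircase family, $m$ and all $w_{ij}$ are fixed multiples of $\frac12\log\rho$. Hence $R^\circ=\frac12\log\rho\cdot d(g)$ for a map $d$ that does not depend on $\rho$. By (1), this map is affine and injective, and it is rational for rational parameters. The assertions follow from (11) and Theorem 1.

Finally, if some $g(A)$ lies outside $[0,1]$, then $g\notin\bar\Gamma_N^*$ and $d(g)$ has a negative coordinate. The assertions hold in this case too. ∎

*Proof of Corollary 1.* Let $v$ be an integer vector. If $v([N])\le0$, then $v\in\bar\Gamma_N^*$ exactly when $v=0$. Otherwise put $g=v/v([N])$ and $L=6\cdot2^N-2$. The request pattern and the rational tuple $d(g)$ can be computed from $v$. By Theorem 2, deciding whether $d(g)\in\mathcal D_\epsilon$ would decide whether $v\in\bar\Gamma_N^*$. This contradicts Yashfe's theorem. ∎

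*Proof of Corollary 2.* Suppose $\mathcal D_\epsilon$ is a finite union of polytopes. By Theorem 2, so is $\mathcal B_4$. Being convex, $\mathcal B_4$ is then a polytope, contrary to Matúš' theorem.

Next suppose that a log-semialgebraic $\mathcal R(\rho)$, or its convex hull, is within $o(\log\rho)$ of $\mathcal C_\epsilon(\rho)$. Lemma 2 bounds all achievable rates by $O(\log\rho)$. So the sets $\Lambda_\rho=\mathcal R(\rho)/(\frac12\log\rho)$ are nonempty and uniformly bounded for large $\rho$. Let $\Lambda$ be the set of their cluster points as $\rho\to\infty$.

The *logarithmic limit set* of $\Sigma$ consists of all limits of $(\log x_\nu)/t_\nu$, with $x_\nu\in\Sigma$, $t_\nu\to\infty$ and the logarithm taken coordinatewise. For semialgebraic $\Sigma$, it is a polyhedral complex [21, Sec. 3]. Its section at first coordinate 2 is $\{2\}\times\Lambda$. Since $\Lambda$ is bounded, it is a finite union of polytopes.

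For fixed $y$, the function $\rho\mapsto\operatorname{dist}(y,\Lambda_\rho)$ is definable in the real exponential field. That field is o-minimal [22], so the function is eventually monotone. For $y\in\Lambda$ it therefore tends to zero. Together with boundedness, this gives $\Lambda_\rho\to\Lambda$ in Hausdorff distance, and the convex hulls converge as well.

Thus $\mathcal D_\epsilon$ equals $\Lambda$ or its convex hull. Either case contradicts the first part. ∎

## Appendix IV: Proof of Proposition 1

Shrinking every cell from $w_{ij}$ to $w'_{ij}$ forces a routing to discard a total rate of at most $\sum_{i,j}\tau_i/2=L/2$. By Lemma 1, every point of $\mathcal P$ is within $L/2$ of $\mathcal C_0$.

For the converse, let $R$ be achievable and use Lemma 2. Say that level $j$ and user $j$ have *depth* $L+1-j$. For $0\le a\le L$, let $F_a$ collect the cells of depth at most $a$ in block 1, and let $G_a$ collect those in both blocks. Put $F_{L+1}=W$. A user of depth $a$ sees $F_a$ if it has the short blocklength, and $G_a$ otherwise.

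For $p\in[L+1]$ and $q\in[L]$, define a *slot* $(p,q)$ of size
$$x(p,q)=\bar I(F_p;G_q\mid F_{p-1},G_{q-1})\ge0.$$
This size is zero if $p<q$, because $F_p$ is then part of $G_{q-1}$. For $p\ge q$, the slot occupies the cell of depth $p$ in block 1 if $p\le L$. It also occupies the cell of depth $q$ in block 2 if $q<p$.

By the chain rule, the loads of these cells satisfy
$$\sum_qx(p,q)\le\bar H(F_p\mid F_{p-1}),\qquad \sum_{p>q}x(p,q)\le\bar H(G_q\mid F_q,G_{q-1}).$$
By Lemma 2, each of the $2L$ cells is overloaded by at most $4+o(1)$.

Let $q_\mu$ be the least depth of a user requesting message $\mu$. Let $p_\mu$ be the least depth of a short-blocklength user requesting it, or $L+1$ if there is none. Any slot of positive size with $p\le p_\mu$ and $q\le q_\mu$ reaches all users requesting $\mu$. We allow $\mu$ to use these slots.

For a set $\mathcal S$ of messages, put
$$\phi(p)=\max\{q_\mu:\mu\in\mathcal S,\ p_\mu\ge p\},\qquad \max\emptyset=0.$$
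The slots available to $\mathcal S$ have total size $\sum_p\bar I(F_p;G_{\phi(p)}\mid F_{p-1})$.

For each $p$, every message in $\mathcal S$ is requested by some user whose cells lie in $F_{p-1}$ or in $G_{\phi(p)}$. Hence $\bar H(W_{\mathcal S}\mid F_{p-1},G_{\phi(p)})\le L/2+o(1)$. The available size is therefore at least
$$\sum_{p=1}^{L+1}\bar I(F_p;W_{\mathcal S}\mid F_{p-1})-\frac{L(L+1)}2-o(1)=R(\mathcal S)-\frac{L(L+1)}2-o(1).$$

By the max-flow min-cut theorem, all but $L(L+1)/2+o(1)$ of the total rate can be assigned to available slots. Removing the overloads discards at most $8L+o(1)$ more. What remains is a point of $\mathcal P$. Letting $n\to\infty$ gives $\operatorname{dist}(R,\mathcal P)\le L^2+8L$. ∎
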